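# Who pays for private learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs that differential privacy harms minorities construct the minority by hand, typically as a long tail of rare points with independent labels. We show that the harm needs neither rarity nor independence. Let the labels be the signs of an arbitrary Gaussian process, under an arbitrary input distribution. We prove that an $(\epsilon,\delta)$-private algorithm with $m$ examples learns at most a constant times as much information about the labelling as is contained in $\lceil\rho\log(e/\rho)\,m\rceil$ examples, where $\rho=\epsilon+\delta$. The constant is universal.

Consequently, if the learning curves follow a power law with exponent below one and $\rho$ is a small constant, there is an explicit minority on which every private learner is close to chance, while the Bayes classifier is nearly perfect. This persists as $m\to\infty$. A pure private learner matches the resulting threshold up to a factor $\log(e/\epsilon)$ in sample size when $\delta\le\epsilon$.

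## 1 Introduction

Private training lowers accuracy more for some groups than for others [2]. Sanyal, Hu and Yang [1] explain this in a model where the minority consists of many rare subpopulations with independent labels. Such labels can only be memorised, and privacy limits memorisation.

They close with two questions. First, their theorems need a particular distribution, so other learning problems might permit a better trade-off. Second, they observe on CelebA that subpopulations of similar sizes are harmed very differently, so size cannot be the whole explanation.

Both questions concern correlated labels. A learner can then classify an unseen point by pooling evidence from many training examples, none of which is decisive. An argument that changes the few examples resembling the test point no longer applies. Moreover, with arbitrary correlations, approximate differential privacy can be nearly free (Section 3).

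We answer both questions for Gaussian process label priors. These include independent binary labels, linear and kernel classifiers with Gaussian weights, and infinitely wide neural networks [3].

**Contributions**

- Theorem 1 bounds the information acquired by any private algorithm by the information in a small subsample. It holds for every mean function, kernel and input distribution. There is no factor depending on dimension, domain size or accuracy, and $\delta$ need not be small relative to $1/m$.
- Theorem 2 identifies who is harmed: the people whom a Bayesian learner trained on a smaller sample tends to misclassify. This minority does not depend on the private algorithm.
- Theorem 3 locates the threshold under a power law. Private learning can serve this minority when the smaller sample has size $n\ll\epsilon m$. It is at chance when $n\gg\rho\log(e/\rho)m$. Non-private learning succeeds whenever $n\ll m$.

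### Related works

Cummings et al. [4] show that exact fairness conflicts with pure privacy. Feldman [5], Brown et al. [6] and Sanyal et al. [1] prove lower bounds for constructed families of subpopulations. Recent analyses of disparate impact study DP-SGD in specific models [7, 8]. Our bounds cover all private algorithms on the given problem. Mangold et al. [9] show that the effect of privacy on fixed groups can vanish with the sample size. This is consistent with our results, in which the minority changes with $m$.

Pure privacy bounds mutual information for every data distribution [10]. For approximate privacy, such bounds are known for product distributions [10, 11] and fail in general [12]. Theorem 1 gives one for a large family of strongly correlated distributions. Fingerprinting and score attacks [13, 14] give lower bounds for particular problems and smooth parametric models, and [15] combines score estimates with the Gaussian log-Sobolev inequality. Our likelihoods are discontinuous, and our bound compares directly with the non-private learning curve.

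Our minority resembles a hard-core distribution [16]. Its membership function is an analogue of the consistency score of Jiang et al. [17]. The geometric ideas that we borrow are credited in the appendix.

## 2 Theoretical results

### 2.1 Problem setup

Let $\Pi$ be a distribution on a domain $X$, and let $\mathcal F$ be a prior over labelling functions $f:X\to\{0,1\}$. All random functions are jointly measurable, and logarithms are natural.

**Definition 1 (Gaussian label prior).** The prior $\mathcal F$ is *Gaussian* if $f(x)=\mathbb 1\{G(x)>0\}$ for a Gaussian process $G$ with arbitrary mean and covariance. Its *rank* $D\le\infty$ is the rank of the covariance kernel.

We draw $f\sim\mathcal F$ and a dataset $S$ of $m$ independent examples $(x,f(x))$ with $x\sim\Pi$. A learner $\mathcal A$, which may know $\Pi$ and $\mathcal F$, outputs $h\sim\mathcal A(S)$.

For comparison, take a second stream of examples, independent of $S$ given $f$. Let $T_j$ be its first $j$ examples, and let $q_j(x)=\mathbb P[f(x)=1\mid T_j]$. Write $H_2$ for binary entropy. For a fresh $x\sim\Pi$, the Bayesian learning curves [18] are
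$$
R_j=\mathbb E\big[2q_j(x)(1-q_j(x))\big],\qquad
\ell_j=\mathbb E\,H_2(q_j(x)),\qquad
I_j=I(f;T_j)=\sum_{i<j}\ell_i .
$$
Here $R_j$ is the error of a posterior sample, which lies between the Bayes error and twice the Bayes error. The sequences $R_j$, $\ell_j$ and $I_j/j$ are non-increasing, and
$$
R_j\le \ell_j\le I_j/j. \tag{1}
$$

### 2.2 Privacy and the tail of a learning problem

An algorithm is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in E]+\delta$ for all events $E$ and all $S,S'$ differing in one example. Throughout,
$$
\rho=\epsilon+\delta\in(0,1],\qquad \Lambda=\log(e/\rho),\qquad k=\lceil\rho\Lambda m\rceil .
$$
Call an algorithm *$\rho$-stable* if changing one label moves its output law by at most $\rho$ in total variation. Every $(\epsilon,\delta)$-DP algorithm is $\rho$-stable. Our lower bounds for Gaussian priors use only this property.

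**Definition 2 (The $n$-tail).** An individual with features $x$ belongs to the *$n$-tail* with probability
$$
\omega_n(f,x)=\frac1n\sum_{j=n}^{2n-1}\mathbb E\big[\,|f(x)-q_j(x)|\;\big|\;f\big].
$$
The mass of the tail is $\tau_n=\mathbb E\,\omega_n(f,x)\in[R_{2n},R_n]$.

Thus $\omega_n(f,x)$ is the probability that a posterior sample trained on about $n$ examples misclassifies $x$. Membership is a property of the population and is not recorded in $S$.

**Definition 3 (Error and accuracy discrepancy).** For $\tau_n>0$, set
$$
\mathrm{err}(\mathcal A)=\mathbb P[h(x)\ne f(x)],\qquad
\mathrm{err}_n(\mathcal A)=\frac{\mathbb E[\omega_n(f,x)\mathbb 1\{h(x)\neq f(x)\}]}{\tau_n}.
$$
As in [1], the accuracy discrepancy is $\Gamma_n(\mathcal A)=\mathrm{err}_n(\mathcal A)-\mathrm{err}(\mathcal A)$.

Since $\omega_n\le1$, every learner satisfies
$$
\tau_n\,\mathrm{err}_n(\mathcal A)\le\mathrm{err}(\mathcal A). \tag{2}
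$$

### 2.3 Privacy at the cost of information

**Theorem 1.** *For every Gaussian label prior, every $\Pi$, and every $(\epsilon,\delta)$-DP algorithm with $m$ examples and arbitrary output $h$,*
$$
I(f;h)\le 72\,I_k .
$$
*If the prior has finite rank $D$, then also $I(f;h\mid T_n)\le 34D\sqrt{k/n}$ for every $n\ge k$.*

Publishing a random subsample of size $\lfloor\delta m\rfloor$ is $(0,\delta)$-DP. The first bound is therefore tight up to a factor $O(\Lambda)$ when $\delta=\epsilon\ge1/m$.

**Proof sketch.** On the sampled points, $G$ is an affine function of a standard Gaussian vector, and each example is a hyperplane. Given $T_k$, the posterior is log-concave. Crossing a hyperplane of $S$ moves the output law by at most $\rho$.

An isoperimetric argument then bounds the information in terms of any convex set $B$. We pay the logarithm of its inverse measure, plus $\rho$ times a sum over the hyperplanes. Each term is the width of $B$ across the hyperplane times the posterior density on it.

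Two further steps make this useful for every kernel. First, an identity for the *non-private* posterior mean bounds the average of density times spread by $2I_k/k$. Second, a Gaussian symmetrisation produces a set $B$ that is narrow in all $m$ directions at once, at a cost of only $O(I_k)$ in log-measure. The full proof is in Appendix A.1.

### 2.4 Who is left at chance

**Theorem 2.** *For every prior, every learner and every $n$ with $\tau_n>0$,*
$$
\Big|\mathrm{err}_n(\mathcal A)-\frac12\Big|\le\sqrt{\frac{I(f;h\mid T_n)}{2n\tau_n}} . \tag{3}
$$
*The right-hand side is at most:*

1. *$6\sqrt{I_k/(n\tau_n)}$, if the prior is Gaussian and $\mathcal A$ is $(\epsilon,\delta)$-DP;*
2. *$(k/n)^{1/4}\sqrt{17D/(n\tau_n)}$, if in addition the rank is $D<\infty$ and $n\ge k$;*
3. *$\sqrt{\epsilon mR_n/(2n\tau_n)}$, if the prior is arbitrary and $\mathcal A$ is $(\epsilon,0)$-DP.*

*These statements also hold within any fixed group $Z\subseteq X$, with $\omega_n$ replaced by $\omega_n\mathbb 1_Z$ in the definitions of $\tau_n$ and $\mathrm{err}_n$.*

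The last assertion explains how groups of equal size can fare differently. Put $\tau_n(Z)=\mathbb E[\omega_n\mathbb 1_Z]$. Item 1 and the AM–GM inequality give
$$
\mathbb P[h(x)\neq f(x),\ x\in Z]\ \ge\ \frac{\tau_n(Z)}4-\frac{36I_k}{n}.
$$
The unavoidable error is governed by the group's own learning curve at a reduced sample size.

### 2.5 Privacy, accuracy and fairness under a scaling law

**Scaling assumption.** There are $a\in(0,1)$, $\lambda>0$, $\kappa\ge1$ and $n_0\geq 1$ such that
$$
R_j\ge\lambda j^{-a}\quad\text{and}\quad I_j/j\le\kappa\lambda j^{-a}\qquad\text{for all }j\ge n_0. \tag{A1}
$$
By (1), this says that the error and the average log-loss follow the same power law up to constants. It concerns only non-private learning.

**Theorem 3.** *Let a Gaussian prior and $\Pi$ satisfy (A1). Suppose that $\epsilon m\ge n_0$ and $n\ge n_0$.*

1. *Every $(\epsilon,\delta)$-DP learner satisfies*
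$$
\big|\mathrm{err}_n-\tfrac12\big|\le9\sqrt\kappa\,(k/n)^{(1-a)/2}\qquad\text{and}\qquad \mathrm{err}\ge c\,\lambda k^{-a},
$$
*where $c>0$ depends only on $a$ and $\kappa$.*
2. *One $(\epsilon,0)$-DP learner, independent of $n$, satisfies*
$$
\mathrm{err}_n\le14\kappa\,\big(n/(\epsilon m)\big)^a\qquad\text{and}\qquad\mathrm{err}\le7\kappa\lambda(\epsilon m)^{-a}.
$$
3. *The non-private Bayes classifier satisfies*
$$
\max(\mathrm{err},\mathrm{err}_n)\le2\kappa\,(n/m)^a .
$$

*In particular, let $\eta=(2\rho\Lambda)^{a(1-a)/(1+a)}$. For every $m\ge n_0/\epsilon$ there is an $n$ such that every $(\epsilon,\delta)$-DP learner has*
$$
\big|\mathrm{err}+\Gamma_n-\tfrac12\big|\le9\sqrt\kappa\,\eta, \tag{4}
$$
*whereas the Bayes classifier has both $\mathrm{err}$ and $|\Gamma_n|$ at most $4\kappa\eta$.*

The quantity $\eta$ tends to zero with $\rho$ and does not depend on $m$. Fix a small $\rho$ and let $m$ grow. The learner in item 2 is private and accurate. The Bayes classifier is accurate and fair on the tail. Random guessing is private and fair. By (4), no learner has all three properties: up to $O(\eta)$, a private learner reduces its discrepancy only by adding the same amount to its overall error.

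## 3 Examples

Details for the last three examples are in Appendix A.4.

**Independent labels.** For independent uniform labels on a countable domain,
$$
\omega_n(f,x)=\frac1{2n}\sum_{j=n}^{2n-1}(1-\Pi(x))^j .
$$
The tail therefore consists of the rare points. For the distributions of [1], with $n$ proportional to the number of rare points, it converges to the minority used there. Zipf frequencies $\Pi(x)\propto x^{-s}$ with $s>1$ satisfy (A1) with $a=1-1/s$.

**A continuous kernel.** Let $\Pi$ be uniform on $[0,1]$ and let $G$ be Brownian motion. Then (A1) holds with $a=1/2$. Theorem 3 applies, although no region is rarer than another and nearby labels are strongly correlated.

**Linear classifiers.** Let $\Pi$ be uniform on the unit sphere of $\mathbb R^D$, with $D\ge2$, and let $G(x)=\langle w,x\rangle$ for a standard Gaussian $w$. Then
$$
\frac{D}{70n}\le R_n\le\frac{9D}{n}\qquad(n\ge D). \tag{5}
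$$
Suppose $k\ge D$ and take $n=\lceil m^{4/5}k^{1/5}\rceil$. By Theorem 2, every private learner has tail error $\frac12\pm O((k/m)^{1/5})$. By (2), the Bayes classifier has tail error $O((k/m)^{1/5})$. The constants do not depend on $D$.

**A prior that escapes.** Let $f$ be a uniformly random linear function on $\mathbb F_2^d$, with $\Pi$ uniform. For fixed $\epsilon,\delta>0$ and large $d$, an $(\epsilon,\delta)$-DP learner recovers $f$ with probability $0.99$ from $m=8d$ examples. Then $I(f;h)=\Omega(d)$, while $I_k\le k\log2=O(\rho\Lambda d)$. So Theorem 1 is false for general priors, with any universal constant.

## 4 Future work

We do not know whether the factor $\Lambda$ can be removed. Our constants are not optimised, so the conclusions are informative only for small $\rho$. The results concern binary labels and errors averaged over the prior. Multiclass labels and finite-width networks are natural next cases. More broadly, it remains to characterise the priors for which approximate privacy behaves like subsampling.

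## References

1. A. Sanyal, Y. Hu, F. Yang. How unfair is private learning? UAI 2022.
2. E. Bagdasaryan, O. Poursaeed, V. Shmatikov. Differential privacy has disparate impact on model accuracy. NeurIPS 2019.
3. R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.
4. R. Cummings, V. Gupta, D. Kimpara, J. Morgenstern. On the compatibility of privacy and fairness. UMAP Adjunct 2019.
5. V. Feldman. Does learning require memorization? A short tale about a long tail. STOC 2020.
6. G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC 2021.
7. J. Zhang et al. Understanding the impact of differentially private training on memorization of long-tailed data. arXiv:2602.03872.
8. R. Xu, K. Chen. Differential privacy in two-layer networks: how DP-SGD harms fairness and robustness. arXiv:2603.04881.
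9. P. Mangold, M. Perrot, A. Bellet, M. Tommasi. Differential privacy has bounded impact on fairness in classification. ICML 2023.
10. A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
11. R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS 2016.
12. A. De. Lower bounds in differential privacy. TCC 2012.
13. M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
14. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
15. Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities. arXiv:2612.46744.
16. R. Impagliazzo. Hard-core distributions for somewhat hard problems. FOCS 1995.
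17. Z. Jiang, C. Zhang, K. Talwar, M. Mozer. Characterizing structural regularities of labeled data in overparameterized models. ICML 2021.
18. D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.
19. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
20. C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
21. S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, 1999.
22. G. Schechtman, T. Schlumprecht, J. Zinn. On the Gaussian measure of the intersection. *Ann. Probab.*, 1998.
23. V. Milman, A. Pajor. Entropy and asymptotic geometry of non-symmetric convex bodies. *Adv. Math.*, 2000.
24. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
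25. O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
26. C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.

## A Proofs

Write $\gamma$ for the standard Gaussian measure. We use the following classical results.

- **Prékopa–Leindler** [19]. If non-negative measurable functions satisfy $F((1-t)v+tv')\ge F_0(v)^{1-t}F_1(v')^t$ for all $v,v'$, then $\int F\ge(\int F_0)^{1-t}(\int F_1)^t$. In particular, marginals of log-concave functions are log-concave.
- Log-concave probability densities are bounded, and are continuous in the interior of their support. In one dimension, their distribution and survival functions are log-concave.
- **Reverse hypercontractivity** [20]. If $(w,z)$ are jointly Gaussian standard vectors with cross-covariance $r\cdot\mathrm{Id}$, where $0\le r\le3/4$, then $\mathbb P[w\in E,\,z\in E']\ge\gamma(E)^4\gamma(E')^4$.

### A.1 Proof for Theorem 1

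The first lemma adapts Bobkov's method of differentiating a log-concavity inequality [21]. For a set $B$, write $\mathrm{osc}_BV=\sup_BV-\inf_BV$.

**Lemma 1.** *Let $w\sim\mu$ have a log-concave density on $\mathbb R^d$. Let $V_1,\dots,V_r$ be affine functions with $0<\mu(V_i>0)<1$, and let $g_i$ be the density of $V_i(w)$ at $0$. Let $h$ be the output of a $\rho$-stable algorithm on $y(w)=(\mathbb 1\{V_i(w)>0\})_i$. For every convex $B$ with $\mu(B)>0$,*
$$
I(y;h)\le\log\frac1{\mu(B)}+\rho\sum_i g_i\,\mathrm{osc}_BV_i .
$$

*Proof.* By inner approximation, assume that $B$ is compact. Mutual information is a supremum over finite quantisations of the output, and quantisation preserves stability. So assume also that $h$ has finite range.

Let $u_o(w)$ be the probability of output $o$ on input $y(w)$, and let $\bar u_o=\int u_o\,d\mu$. For $0<t<1/2$, define
$$
u_o^t(z)=\max_{b\in B}u_o\Big(\frac{z-tb}{1-t}\Big).
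$$
Its superlevel sets are finite unions of convex sets, so it is measurable. If $\varphi$ is the density of $\mu$ and $z=(1-t)w+tb$, then
$$
u_o^t(z)^{1-t}\varphi(z)\ge\big(u_o(w)\varphi(w)\big)^{1-t}\big(\mathbb 1_B(b)\varphi(b)\big)^t .
$$
Apply Prékopa–Leindler, sum over $o$, subtract $1$ and divide by $t$:
$$
\sum_o\int\frac{(u_o^t)^{1-t}-u_o^t}{t}\,d\mu+\frac1t\int\Big(\sum_ou_o^t-1\Big)d\mu
\ \ge\ \sum_o\frac{\bar u_o^{\,1-t}\mu(B)^t-\bar u_o}{t}. \tag{6}
$$
As $t\to0$, the right side tends to $H(h)+\log\mu(B)$. The functions $u_o^t$ take values in a fixed finite set. At any point off the hyperplanes $\{V_i=0\}$, they equal $u_o$ for small $t$. By dominated convergence, the first term tends to $H(h\mid y)$.

For the second term, note that as $b$ ranges over $B$, label $i$ of $(z-tb)/(1-t)$ can vary only if $z$ lies in the slab $\{z:V_i(z)\in tV_i(B)\}$. This slab has measure $tg_i\,\mathrm{osc}_BV_i+o(t)$. Slabs of distinct parallel hyperplanes are eventually disjoint. Slabs of non-parallel hyperplanes meet in measure $O(t^2)$, because two-dimensional marginal densities are bounded. The integrand is bounded, so these intersections are negligible.

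Any remaining $z$ lies in some number $s\ge0$ of slabs, all belonging to the same hyperplane. At most three label vectors occur: $y^-$ and $y^+$ on its two sides, and $y^0$ on it. The Hamming distances from $y^0$ to $y^-$ and $y^+$ sum to $s$. Stability gives $\sum_ou_o^t(z)\le1+\rho s$. Hence the second term of (6) has limit superior at most $\rho\sum_ig_i\,\mathrm{osc}_BV_i$. ∎

Let $V$ be a real random variable with a log-concave density and $0<\mathbb P[V>0]<1$. Let $g$ be its density at $0$, and define
$$
s^+=\mathbb E[V\mid V>0],\qquad s^-=\mathbb E[-V\mid V<0],\qquad\theta(V)=g\,(s^++s^-).
$$
Note that $\theta(-V)=\theta(V)$. Set $\theta(V)=0$ when $\mathbb 1\{V>0\}$ is almost surely constant.

**Lemma 2.** *If $p=\mathbb P[V<0]\in(0,1/2]$, then $\mathbb P[V\le-ts^-]\le p\,e^{1-t}$ for all $t>0$, and $H_2(p)\le9\theta(V)$.*

*Proof.* Given $V<0$, the variable $-V/s^-$ has mean $1$ and a log-concave survival function. If this function equals $e^{-u}$ at $t$, it is at least $e^{-ut'/t}$ for $t'\in[0,t]$. Integrating gives $1\ge t/(1+u)$, which proves the first claim.

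Log-concavity of the distribution function gives $\mathbb P[V\le t]\le pe^{gt/p}$. Put $v=\log(1/p)\ge\log2$. Then
$$
gs^+\ge g\int_0^{pv/g}(1-pe^{gt/p})\,dt=p\,(v-1+e^{-v}).
$$
Finally, $H_2(p)\le p(v+1)\le9p(v-1+e^{-v})$. The last inequality holds at $v=\log2$, and beyond it by differentiation. ∎

Let $\Theta_n$ be the expectation, over $T_n$ and a fresh $x\sim\Pi$, of $\theta$ applied to the posterior law of $G(x)$ given $T_n$. The next lemma connects this quantity to the learning curve.

**Lemma 3.** *For a Gaussian prior and $n\ge1$, we have $\Theta_n\le\min(2I_n,D)/n$ and $\ell_n\le9\Theta_n$.*

*Proof.* The second claim follows from Lemma 2. For the first, fix $n+1$ points and write $G(x_j)=b_j+\langle\phi_j,w\rangle$, with $w\sim\gamma$ on $\mathbb R^d$ and $d\le D$. The label vectors of positive probability correspond to the open cells $P$ of a hyperplane arrangement. Let $c_P=\mathbb E[w\mid w\in P]$.

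For a facet $E$, let $\sigma(E)$ be the surface integral of the Gaussian density over $E$. The divergence theorem gives
$$
\gamma(P)c_P=\sum_{E\subset\partial P}\sigma(E)\,\nu_{E,P},
$$
where $\nu_{E,P}$ is the inward unit normal. Take the inner product with $c_P$ and sum over cells. Each facet borders two cells $P^+$ and $P^-$, so
$$
\sum_P\gamma(P)\|c_P\|^2=\sum_E\sigma(E)\,\langle c_{P^+}-c_{P^-},\nu_{E,P^+}\rangle . \tag{7}
$$
Every term on the right is non-negative.

Now omit example $j$, and let $P'$ be a cell of the remaining arrangement on which label $j$ is undetermined. Hyperplane $j$ cuts $P'$ along a facet $E$, and distinct pairs $(j,P')$ give distinct facets. Given $w\in P'$, the density of $G(x_j)$ at zero is $\sigma(E)/(\|\phi_j\|\gamma(P'))$. Also,
$$
s^++s^-=\|\phi_j\|\,\langle c_{P^+}-c_{P^-},\nu_{E,P^+}\rangle .
$$
The term of $E$ in (7) therefore equals $\gamma(P')\,\theta(G(x_j)\mid P')$. Averaging over the points and using exchangeability,
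$$
(n+1)\Theta_n\le\mathbb E\sum_P\gamma(P)\|c_P\|^2 .
$$

The right side is at most $D$ by Jensen's inequality. Jensen's inequality also gives
$$
e^{\|c_P\|^2}\le\mathbb E\big[e^{\langle c_P,w\rangle}\mid w\in P\big]\le e^{\|c_P\|^2/2}/\gamma(P).
$$
Thus $\|c_P\|^2\le2\log(1/\gamma(P))$, and the right side is also at most $2I_{n+1}$. Conclude using $I_{n+1}/(n+1)\le I_n/n$. ∎

The last lemma converts one-sided bounds on a convex set into two-sided bounds on a large subset. It uses the Gaussian rotation argument of [22] and symmetrisation about the barycentre, as in [23].

**Lemma 4.** *Let $C\subseteq\mathbb R^d$ be convex with $\gamma(C)>0$, and let $c=\mathbb E_\gamma[w\mid w\in C]$. For affine $V$, put $\Delta_C(V)=V(c)-\inf_CV$.*

*(a) There is a convex $B\subseteq C$ with $\gamma(B)\ge\gamma(C)^{12}$ and $\mathrm{osc}_BV\le4\Delta_C(V)$ for all affine $V$.*

*(b) For each $K\ge1$, there is a convex $B\subseteq C$ with $\gamma(B)\ge e^{-d/K}\gamma(C)$ and $\mathrm{osc}_BV\le(K+1)\Delta_C(V)$ for all affine $V$.*

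*Proof.* (a) Define $\Sigma_u=(C-u)\cap(u-C)$ and $\Psi(u)=\log\gamma(\sqrt2\,\Sigma_u)$. The set $\{(u,v):u\pm v\in C\}$ is convex, so $\Psi$ is concave.

Take independent $w,w'\sim\gamma$. The vectors $u=(w+w')/2$ and $(w-w')/2$ are independent, each with covariance $\mathrm{Id}/2$. Hence $\mathbb P[w,w'\in C\mid u]=e^{\Psi(u)}$. Conditioned on $w,w'\in C$, the vector $u$ has mean $c$, and its density relative to its original law is $e^{\Psi}/\gamma(C)^2$. Jensen's inequality and non-negativity of relative entropy give
$$
\Psi(c)\ge\mathbb E[\Psi(u)\mid w,w'\in C]\ge2\log\gamma(C).
$$

Without the conditioning, $w$ and $(w-w')/\sqrt2$ are standard Gaussian vectors with correlation $1/\sqrt2<3/4$. Reverse hypercontractivity yields
$$
\mathbb P[w\in C,\ w-w'\in2\Sigma_c]\ge\gamma(C)^4\,\gamma(\sqrt2\,\Sigma_c)^4\ge\gamma(C)^{12}.
$$
So, for some fixed $w'$, the set $B=C\cap(w'+2\Sigma_c)$ has the required measure. If $v\in\Sigma_c$, then $c\pm v\in C$, so $|V(c+v)-V(c)|\le\Delta_C(V)$. This gives the oscillation bound.

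(b) Let $\nu=\gamma(\cdot\mid C)$, with density $\varphi$, and let $B_u=C\cap((K+1)u-KC)$. Take $B=B_c$. On this set,
$$
V(c)-\Delta_C(V)\le V\le V(c)+K\Delta_C(V).
$$
Draw independent $w,w'\sim\nu$ and put $u=(w+Kw')/(K+1)$, which has mean $c$. Given $u$, the vector $w$ lies in $B_u$. The function $u\mapsto\log\nu(B_u)$ is concave. Writing $\mathsf h$ for differential entropy, we obtain
$$
-\log\nu(B_c)\le-\mathbb E\log\nu(B_u)\le I(w;u)=\mathsf h(u)-\mathsf h(w)+d\log(1+1/K).
$$
Log-concavity gives $\mathsf h(u)\le-\mathbb E\log\varphi(u)\le\mathsf h(w)$. So the right side is at most $d/K$. ∎

**Proof of Theorem 1.** Fix $n\ge k$. Let $x_S$ and $y$ be the features and labels of $S$. Since $x_S$ is independent of $(f,T_n)$,
$$
I(f;h\mid T_n)\le I(y;h\mid x_S,T_n).
$$
Condition on the features of $S$ and $T_n$. On these points, represent $G$ as an affine function of $w\sim\gamma$ in a finite dimension $d\le D$. Condition also on the labels of $T_n$. The posterior is then $\mu=\gamma(\cdot\mid P)$ for a convex cell $P$.

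Hard-wire into the algorithm every label of $S$ that is constant under $\mu$. For each remaining example, choose $V_i=\pm G(x_i)$ so that $p_i=\mu(V_i<0)\le1/2$. Let $g_i$, $s_i^\pm$ and $\theta_i$ be the associated quantities under $\mu$.

*Step 1: a partition of small entropy.* Define
$$
L_i=2\Lambda s_i^-,\qquad N_i=\big\lfloor\max(-V_i,0)/L_i\big\rfloor .
$$
Lemma 2 gives
$$
\mathbb E_\mu N_i\le p_i\sum_{r\ge1}e^{1-2\Lambda r}\le\rho p_i .
$$
By comparison with the geometric distribution, a non-negative integer variable with mean at most $t\le1/2$ has entropy at most $t(\log(1/t)+3/2)$. Both $p_i$ and $p_i\log(1/p_i)$ are at most $H_2(p_i)$. Therefore $N=(N_i)_i$ satisfies
$$
H(N)\le3\rho\Lambda\sum_iH_2(p_i). \tag{8}
$$

The values of $N$ partition $P$ into convex sets $C$, on each of which $V_i>-(N_i+1)L_i$. Their barycentres average to the mean of $\mu$. Hence
$$
\sum_C\mu(C)\Delta_C(V_i)\le\mathbb E_\mu V_i+(1+\mathbb E_\mu N_i)L_i\le3\Lambda(s_i^++s_i^-). \tag{9}
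$$

*Step 2: arbitrary rank.* For each $C$ of positive measure, take $B$ from Lemma 4(a). Then
$$
\log\frac1{\mu(B)}\le11\log\frac1{\gamma(P)}+12\log\frac1{\mu(C)}.
$$
Lemma 1 bounds the same mutual information for each of these choices of $B$. Average the bounds with weights $\mu(C)$. By (8) and (9),
$$
I_\mu(y;h)\le11\log\frac1{\gamma(P)}+36\rho\Lambda\sum_iH_2(p_i)+12\rho\Lambda\sum_i\theta_i .
$$
Now average over $x_S$ and $T_n$:
$$
I(f;h\mid T_n)\le11I_n+\rho\Lambda m\,(36\ell_n+12\Theta_n).
$$
At $n=k$, inequality (1) and Lemma 3 bound this by $(11+36+24)I_k=71I_k$. Thus
$$
I(f;h)\le I(f;T_k)+I(f;h\mid T_k)\le72I_k .
$$

*Step 3: finite rank.* Repeat Step 2 with Lemma 4(b). Using Lemma 3, we get
$$
I(f;h\mid T_n)\le\frac DK+\rho\Lambda m\big(3\ell_n+3(K+1)\Theta_n\big)\le\frac DK+\frac{kD}{n}(30+3K).
$$
The choice $K=\sqrt{n/k}$ gives $34D\sqrt{k/n}$. ∎

### A.2 Proof for Theorem 2

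We prove the statement within a group $Z$, which may be all of $X$. Write $\tau=\tau_n(Z)$, and let $\mathrm{err}_n$ be the corresponding tail error.

For $n\le j<2n$, let $(x,y)$ be example $j+1$ of the reference stream. Put $q=q_j(x)$ and $q'=\mathbb P[y=1\mid T_j,x,h]$. We have the identity
$$
|y-q|\,\big(1-2\cdot\mathbb 1\{h(x)\ne y\}\big)=(y-q)(2h(x)-1).
$$
Given $f$, the sample $T_j$ is independent of $(h,x)$. Therefore
$$
n\tau\,|1-2\,\mathrm{err}_n|=\Big|\sum_j\mathbb E[\mathbb 1_Z(y-q)(2h(x)-1)]\Big|\le\sum_j\mathbb E[\mathbb 1_Z|q'-q|]. \tag{10}
$$

Write $q'-q=(\alpha-\beta)(\alpha+\beta)$, where $\alpha=\sqrt{q'(1-q)}$ and $\beta=\sqrt{q(1-q')}$. With $b=\sqrt{qq'}+\sqrt{(1-q)(1-q')}$, we have
$$
(\alpha-\beta)^2=1-b^2\le-2\log b\le\mathrm{KL}(q'\,\|\,q).
$$
The chain rule and data processing give
$$
\sum_j\mathbb E(\alpha-\beta)^2\le I(T_{2n};h\mid T_n)\le I(f;h\mid T_n).
$$
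Since $\mathbb E[q'\mid T_j,x]=q$, we also have
$$
\sum_j\mathbb E[\mathbb 1_Z(\alpha+\beta)^2]\le2\sum_j\mathbb E[\mathbb 1_Z\,2q(1-q)]=2n\tau .
$$
Applying Cauchy–Schwarz to (10) proves (3).

Items 1 and 2 follow from Theorem 1, because $I(f;h\mid T_n)=I(f;h)-I(T_n;h)\le I(f;h)$.

For item 3, let $S'$ have the features of $S$ and the labels of an independent posterior sample given $T_n$. The two datasets differ in $mR_n$ labels in expectation. As in [10], convexity of relative entropy and group privacy give
$$
I(f;h\mid T_n)\le\mathbb E\,\mathrm{KL}\big(\mathcal A(S)\,\|\,\mathcal A(S')\big)\le\epsilon mR_n .
$$
This proves item 3. ∎

### A.3 Proof for Theorem 3

By (A1), $\tau_n\ge R_{2n}\ge\lambda n^{-a}/2$.

*Item 1.* The tail bound follows from Theorem 2, since $k\ge n_0$ and $6\sqrt2<9$. At $n=\lceil(36\sqrt\kappa)^{2/(1-a)}k\rceil$, it gives $\mathrm{err}_n\ge1/4$. Then (2) gives $\mathrm{err}\ge\lambda n^{-a}/8\ge c\lambda k^{-a}$.

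*Item 2.* We use the exponential mechanism [24] with a standard PAC-Bayesian analysis [25]. Put $s=\epsilon/2$ and let $M_S(h)$ count training mistakes. Sample $h$ with density $e^{-sM_S(h)}/W_S$ relative to $\mathcal F$, where $W_S$ is the normalising constant. This is $(\epsilon,0)$-DP.

Let $d(h,f)=\Pi(h\ne f)$ and $t=m(1-e^{-s})\ge3\epsilon m/8$. For fixed $h$ and $f$, we have $\mathbb Ee^{-sM_S(h)}\le e^{-t\,d(h,f)}$. Hence the sampled classifier satisfies $\mathbb E[W_S\,e^{t\,d(h,f)}]\le1$, and Jensen's inequality gives
$$
t\cdot\mathrm{err}\le-\mathbb E\log W_S .
$$
For every distribution $Q$,
$$
-\log W_S\le s\,\mathbb E_QM_S+\mathrm{KL}(Q\,\|\,\mathcal F).
$$
Choose $Q$ to be the posterior given $T_j$, with $j=\lceil\epsilon m\rceil\le2\epsilon m$. Taking expectations and using (1),
$$
\mathrm{err}\le\frac43R_j+\frac{8I_j}{3\epsilon m}\le\frac{7I_j}{j}\le7\kappa\lambda(\epsilon m)^{-a}.
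$$
The tail bound follows from (2).

*Item 3.* The Bayes error is at most $R_m\le\kappa\lambda m^{-a}$. By (2), both errors are at most $R_m/\tau_n\le2\kappa(n/m)^a$.

For the final assertion, take $n=\lceil m(k/m)^{(1-a)/(1+a)}\rceil\ge k$ in items 1 and 3, and use $k/m\le2\rho\Lambda$. ∎

### A.4 Details for the examples

**Brownian motion.** Order the sample points as $t_1<\dots<t_n$. Their labels are determined by the first label and the lengths of the constant runs. Encode a run of length $L$ with probability $1/(L(L+1))$, at cost at most $2\sum_{r\le L}1/r$. If $U_r$ counts runs of length at least $r$, then
$$
I_n\le\log2+2\sum_{r\le n}\mathbb EU_r/r .
$$
Split the gaps between sample points into consecutive blocks of $r$ gaps. Each block contains the opening sign change of at most one such run.

Brownian motion has a zero in $[s,t]$ with probability $\frac2\pi\arccos\sqrt{s/t}\le\sqrt{1-s/t}$. Since $\mathbb E[t_i/t_{i'}]=i/i'$ for $i<i'$, block number $b\ge1$ contains a zero with probability at most $b^{-1/2}$. So $\mathbb EU_r=O(\sqrt{n/r})$ and $I_n=O(\sqrt n)$.

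For the lower bound, reveal the values $G(t_i)$. This can only reduce the expected conditional variance of $f(x)$. For $n\ge2$, with probability bounded below, $x\in[1/2,3/4]$ and its nearest sample points on both sides are at distances in $[1/(8n),1/(4n)]$. Both neighbouring values then have magnitude at most $n^{-1/2}$ with probability $\Omega(n^{-1/2})$. On this event, $G(x)$ has conditional mean $O(n^{-1/2})$ and variance $\Theta(1/n)$, so its sign has variance bounded below. Hence $R_n=\Omega(n^{-1/2})$.

**Linear classifiers.** The upper bound in (5) follows from (1) and Lemma 3. For the lower bound, put $d=D-1$. The $n$ hyperplanes divide the sphere into at most $2(en/d)^d$ cells. A cap of angle $\psi\le\pi/2$ has normalised measure at most $\psi^d/2$. Summing over cells, a posterior sample lies within angle $\psi$ of $w$ with probability at most $(en\psi/d)^d$. At $\psi=d/(2en)$, this is at most $1/2$. Classification error equals the angle divided by $\pi$, so
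$$
R_n\ge\frac{d}{4\pi en}\ge\frac{D}{70n}.
$$

**Parities.** We use a stability-based release [26], in the spirit of the separation in [12]. Consider the gap between the two smallest training mistake counts among all linear functions. Its sensitivity is $2$. Add Laplace noise of scale $2/\epsilon$, and release the minimiser if the result exceeds $2+(2/\epsilon)\log(1/\delta)$. Otherwise release the zero function.

The test is $(\epsilon,0)$-DP. If neighbouring datasets have different minimisers, both gaps are at most $2$, and the test passes with probability at most $\delta$. The algorithm is therefore $(\epsilon,\delta)$-DP.

By Hoeffding's inequality, every incorrect linear function makes at least $m/4$ mistakes, except with probability $2^de^{-m/8}$. For $m=8d$ and $d\to\infty$, the algorithm thus returns $f$ with probability tending to one.
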